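# Learning DNF with randomly negated literals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take an arbitrary $t$-term DNF over $n$ variables and negate each of its literals independently with probability $p$. We show that for every fixed $p>0$, the resulting formula can be properly learned from uniform random examples, to any fixed accuracy and confidence, in time $\mathrm{poly}(n,t)$. Earlier average-case algorithms needed the variables of each term to be chosen at random. Here an adversary chooses the variables, the term lengths and the initial signs. The result extends to every unknown distribution of bounded density, and its dependence on the density bound is optimal for statistical query algorithms.

## 1 Introduction

**1.1 Motivation and background.** Valiant [Val84a] asked whether polynomial-size DNF formulas can be learned efficiently from random examples. No polynomial-time algorithm is known even for the uniform distribution. The standard obstacle is a parity of $\log n$ variables written as a DNF, whose terms cancel one another exactly in every low-order statistic.

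The study of random DNF asks whether such obstacles are exceptional. Random formulas give only a limited answer, because their terms hardly overlap. They say nothing about formulas whose terms share large groups of variables, have different lengths, or cover one another. Smoothed analysis [ST04] suggests a stronger question: does *every* DNF become easy after a slight random perturbation? We show that it does, for any fixed accuracy, under a perturbation that changes only signs.

**1.2 Previous work.** Verbeurgt [Ver90] learns every $t$-term DNF under the uniform distribution in time $n^{O(\log(t/\epsilon))}$. Statistical query algorithms need time $n^{\Omega(\log n)}$ for polynomial-size DNF, even at constant accuracy [BFJ+94]. Foroughmand-Araabi and Goliaei [FG26] recently proved a superpolynomial statistical query bound for monotone DNF as well.

Polynomial-time algorithms are known with membership queries [Jac97] and with examples from a random walk [BMOS05]. Kalai, Samorodnitsky and Teng [KST09] learn every DNF under a randomly perturbed product distribution (see also [KT08, Fel12]). They perturb the distribution rather than the formula, so their theorem does not apply to the uniform distribution.

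The closest work concerns random formulas, introduced by Aizenstein and Pitt [AP95]. Jackson and Servedio [JS06] learned random monotone DNF with $n^{2-\gamma}$ terms and random general DNF with $n^{3/2-\gamma}$ terms. Jackson, Lee, Servedio and Wan [JLSW08], whose paper is our starting point, and Sellie [Sel08] treated random monotone DNF of any polynomial size. Sellie [Sel09] then removed monotonicity. In all these models the terms have a common length and uniformly random variables.

Our perturbation is the one Feige [Fei07] used for refuting CNF formulas (see also [GKM22]). To our knowledge, nothing faster than the worst-case algorithms was known for learning in this model, even when all signs are uniformly random.

**1.3 Our results.** Our main result is the following. The model is defined in Section 5.

**Theorem 1. [Informally]** *Fix $p\in(0,1/2]$ and $\epsilon,\delta>0$. Let $f$ be obtained from any $t$-term DNF by negating each literal independently with probability $p$. With probability $1-\delta$, the formula $f$ can be learned to accuracy $\epsilon$ from uniform random examples in time $\mathrm{poly}(n,t)$. The hypothesis is a DNF.*

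The examples may in fact come from any unknown distribution that is at most $\kappa$ times the uniform one at every point. The running time is then
$$n^{O(p^{-2}\log(\kappa/\epsilon\delta))}\cdot \mathrm{poly}(t).$$
The first factor pays for a brute-force treatment of short terms. If all terms have length $\Omega(\log n)$, then polynomial time suffices for $\epsilon,\delta=n^{-c}$ and $\kappa=n^{c}$, with some constant $c>0$. If all terms have length at least $k$, then at constant accuracy the noise rate can be as small as $O(1/\sqrt k)$.

For fully random signs, and the relation between size and length studied in [JLSW08], we also get polynomial dependence on $1/\epsilon$.

**Theorem 2.** *Fix $C\ge1$ and $\delta>0$. Let $f$ have at most $C2^k$ terms of length $k\ge2$, on arbitrary sets of variables, with uniformly random signs. For every $\epsilon>0$, with probability $1-\delta$, $f$ can be learned to accuracy $\epsilon$ from uniform examples in time $n^{O(\log k)}\mathrm{poly}(2^k,1/\epsilon)$.*

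For $k=O(\log n)$ this is $n^{O(\log\log n)}\mathrm{poly}(1/\epsilon)$.

The algorithm behind Theorem 1 uses only statistical queries [Kea98]. For such algorithms the exponent must depend on each of $\kappa$, $p$ and $\epsilon$.

**Theorem 3.** *Fix $p,\kappa$ and $\epsilon\le1/4$. Suppose that for every fixed $t$, a statistical query algorithm solves the above problem with probability $2/3$, using $O(n^a)$ queries of tolerance $\Omega(n^{-a})$. Then:*

*(a) for each $p<1/2$, we have $a=\Omega_p(\log\kappa)$ as $\kappa\to\infty$;*

*(b) for $\kappa=1$, we have $a=\Omega(\log(1/p))$ as $p\to0$;*

*(c) for $\kappa=1$ and every $p$, we have $a=\Omega(\log\log\log(1/\epsilon))$ as $\epsilon\to0$.*

Part (a) matches Theorem 1. Section 7 shows that the restriction to depth two also matters: perturbed depth-three formulas are as hard as worst-case DNF.

**1.4 Our technique.** We begin with an observation from [JLSW08]. The inputs that satisfy a term and no other term contribute to the Fourier coefficient of each subset of its variables. That paper shows that in a random formula this contribution dominates all others. In our formulas the other contributions can be far larger.

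We show instead that the contribution is rarely *cancelled*. If the rest of the formula cancels a term at some set and at all neighboring sets, then the rest of the formula determines every sign of the term. So, whatever the rest may be, at most $w$ sign patterns can hide a term of length $w$. Under any other pattern, a path of large coefficients leads from the empty set to the variables of the term. We find the path by growing sets with large coefficients, an idea from [KT08, KST09]. This is done in Section 3.

That argument finds only terms that are sometimes uniquely satisfied, and these need not approximate the formula. For example, many noisy copies of one term fill a Hamming ball, and the copies in its interior cover each other. Our algorithm therefore tries all sign patterns on each set of variables it finds (Section 4).

Section 5 proves that this is enough. By reverse hypercontractivity, a noisy copy of a typical positive input $x$ is negative with noticeable probability. Suppose that $x$ is likely to be covered by a redundant term. Then a great many terms could have covered it redundantly. A change of measure and a second moment bound show that one of them lands where it is uniquely satisfied. The search finds its variables, and resetting its signs covers $x$. Section 6 assembles the proof of Theorem 1. Theorems 2 and 3 are proved in Appendices A and B.

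## 2 Preliminaries

We work over $\{-1,1\}^n$ and write $\log$ for $\log_2$. Expectations over $x$ are uniform unless stated otherwise. Put $\langle h,h'\rangle=\mathbf E[h(x)h'(x)]$, $\chi_S(x)=\prod_{i\in S}x_i$ and $\hat h(S)=\langle h,\chi_S\rangle$. The *distance* between two sets is $|S\triangle S'|$.

A *term* $T=(V,z)$ has a *scope* $V\subseteq[n]$, a *pattern* $z\in\{-1,1\}^V$ and *length* $|V|$. We identify it with the indicator of $x_V=z$. We write $T_{V,x}$ for the term with scope $V$ that $x$ satisfies. The target is a $\{0,1\}$-valued function $f=T_1\vee\dots\vee T_t$, where $T_j=(V_j,z_j)$ has length $w_j$. Terms may be repeated.

The learner receives pairs $(x,f(x))$ with $x$ drawn from an unknown distribution $D$. It must output $H$ with $\Pr_D[H\ne f]\le\epsilon$. We assume that $D$ is *$\kappa$-bounded*, meaning that $\omega(x):=2^nD(x)/\kappa\le1$ for all $x$. Define
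$$g=\omega\cdot(1-f),\qquad g_j=\omega\prod_{i\ne j}(1-T_i),$$
and let $g_{ij}$ be the product with both $T_i$ and $T_j$ omitted. Then $0\le g\le g_j\le g_{ij}\le1$. The function $g_jT_j$ is supported on the inputs that satisfy $T_j$ alone, so
$$\textstyle\sum_j g_jT_j\le1.\tag{1}$$
Since $\mathbf E[\omega\phi]=\kappa^{-1}\mathbf E_D[\phi]$, quantities such as $\hat g(S)$ and $\langle g,T\rangle$ can be estimated from examples.

For $p\in(0,1/2]$, let $y\sim N(x)$ be obtained by flipping each coordinate of $x$ independently with probability $p$. Put $Nh(x)=\mathbf E_{y\sim N(x)}h(y)$. The operator $N$ is self-adjoint. The reverse hypercontractive inequality [Bor82, MOR+06] states that $\langle h',Nh\rangle\ge\|h'\|_{2p}\|h\|_{2p}$ for nonnegative $h,h'$. For functions with values in $[0,1]$, the right side is at least $(\mathbf Eh'\cdot\mathbf Eh)^{1/(2p)}$. Taking $h'$ to be the indicator of $\{Ng<\eta^{1/p}\}$ gives
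$$\mathbf Eg\ge\eta\quad\Longrightarrow\quad\Pr_x[Ng(x)<\eta^{1/p}]\le\eta.\tag{2}$$

In the appendices we also use a consequence of subadditivity of entropy and Pinsker's inequality. Every $B$-bounded distribution $\mu$ satisfies
$$\textstyle\sum_i(\mathbf E_\mu x_i)^2\le2\ln B.\tag{3}$$

## 3 Fourier coefficients and the terms of an arbitrary DNF

Nothing in this section or the next assumes that $f$ is random.

**3.1 Few patterns can be cancelled.** Fix a function $h:\{-1,1\}^n\to[0,1]$ and a scope $V$ of size $w\ge1$. Let $S_1\subset\dots\subset S_w=V$ be the initial segments of $V$. Consider a term $T=(V,z)$, and put $m=\langle h,T\rangle$. We say that $h$ *blocks* $z$ if, for some $r\in[w]$,
$$\bigl|\widehat{h(1-T)}(S)\bigr|<m\quad\text{for all }S\subseteq V\text{ with }|S\triangle S_r|\le1.\tag{4}$$

**Lemma 4.** *Every function $h$ blocks at most $w$ patterns on $V$.*

*Proof.* For $S\subseteq V$, the character $\chi_S$ is constant on the inputs that satisfy $T$. Hence
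$$\widehat{h(1-T)}(S)=\hat h(S)-m\chi_S(z).$$
If this has magnitude less than $m$, then $\hat h(S)$ is nonzero and has sign $\chi_S(z)$. So (4) implies
$$z_i=\operatorname{sign}\bigl(\hat h(S_r)\,\hat h(S_r\triangle\{i\})\bigr)\quad\text{for every }i\in V.$$
The right side does not involve $z$. Thus at most one pattern satisfies (4) for each $r$. ∎

**3.2 Finding the terms that are not blocked.** The procedure $\mathrm{Search}(\tau)$ starts with $\mathcal F=\{\emptyset\}$. For each set that enters $\mathcal F$, it estimates $\hat g(S)$ for all $S$ within distance 3 of that set. It adds $S$ to $\mathcal F$ if the estimate has magnitude at least $3\tau/4$.

**Lemma 5.** *Suppose all estimates are within $\tau/4$. Then $|\mathcal F|\le1+4/\tau^2$. If $\langle g_j,T_j\rangle\ge\tau$ and $g_j$ does not block $z_j$, then $V_j$ is within distance 1 of a member of $\mathcal F$.*

*Proof.* Each nonempty member of $\mathcal F$ has $|\hat g(S)|\ge\tau/2$, so Parseval's identity gives the size bound.

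We have $g=g_j(1-T_j)$. Since (4) fails for every $r$, there are sets $S_r'$ with $|S_r'\triangle S_r|\le1$ and $|\hat g(S_r')|\ge\tau$. Consecutive sets in $\emptyset,S_1',\dots,S_{w_j}'$ are within distance 3, so all of them enter $\mathcal F$. The last is within distance 1 of $V_j$. ∎

## 4 Hypothesis formation

Fix $0<\eta\le1/64$ and an integer $\ell\ge0$. Put
$$L=\lceil\log(t/\eta)\rceil,\qquad\sigma=2^{-2L},\qquad\tau=2^{-4L}.$$
Call an index $j$ *long* if $w_j>L$, *medium* if $\ell<w_j\le L$, and *short* otherwise. Call it *light* if $\langle g_j,T_j\rangle<\tau$, and *blocked* if $g_j$ blocks $z_j$. An index is *visible* if it is short, or if it is medium and neither light nor blocked. We apply the same words to the term $T_j$.

An input $x$ is *explained* if some visible $j$ satisfies
$$\langle g,T_{V_j,x}\rangle\le2\tau.$$
This does not require $x$ to satisfy $T_j$. However, if $x$ does satisfy a visible term, then it is explained, because $\langle g,T_j\rangle=0$. Define
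$$\mathrm{un}(f)=\Pr_x[f(x)=1\text{ and }x\text{ is not explained}]$$
when $\mathbf Eg\ge\eta$, and $\mathrm{un}(f)=0$ otherwise.

**Algorithm $\mathcal A$.** Every estimate uses fresh examples and has accuracy $\tau/4$.

1. If the estimate of $\mathbf Eg$ is at most $3\eta/2$, output the constant 1.
2. Run $\mathrm{Search}(\tau)$, aborting if $|\mathcal F|$ exceeds $1+4/\tau^2$. List all terms of length at most $L$ whose scope has size at most $\ell$ or is within distance 1 of a member of $\mathcal F$.
3. Start with $H=0$ and pass once through the list. Replace $H$ by $H\vee T$ if the estimate of $\langle g,T\rangle$ is at most $3\tau$ and the estimate of the *gain* $\langle\omega f(1-H),T\rangle$ is at least $3\sigma/4$. Output $H$.

**Theorem 6.** *For every $t$-term DNF $f$, with probability $1-\delta/2$, Algorithm $\mathcal A$ outputs a DNF $H$ with*
$$\Pr_D[H\ne f]\le\kappa\,(2\eta+\mathrm{un}(f)).$$
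*It runs in time $(n+1)^\ell\,\mathrm{poly}(n,t,1/\eta,\log(1/\delta))$. If $f$ is promised to have no short terms, the factor $(n+1)^\ell$ can be dropped.*

*Proof.* The list has at most $2^L\bigl((n+1)^\ell+(n+1)|\mathcal F|\bigr)$ entries, and $2^L\le2t/\eta$. By Hoeffding's inequality, all estimates can be made accurate with probability $1-\delta/2$ within the stated time. If there are no short terms, we omit the enumeration of small scopes.

Assume that the estimates are accurate. If Step 1 halts, the error is $\kappa\mathbf Eg\le2\kappa\eta$. Otherwise $\mathbf Eg\ge\eta$.

Each term added in Step 3 has gain at least $\sigma/2$, so at most $2/\sigma$ terms are added. Each has $\langle g,T\rangle\le4\tau$. Therefore
$$\mathbf E[\omega(1-f)H]\le8\tau/\sigma=8\sigma\le\eta.$$

The explained inputs are covered by at most $t2^L$ terms $T$ that have the scope of a visible index and satisfy $\langle g,T\rangle\le2\tau$. All of these are listed, by Lemma 5. Each is either added or has gain less than $\sigma$ when examined, and gains never increase. Therefore
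$$\mathbf E[\omega f(1-H)]\le t2^L\sigma+\mathrm{un}(f)\le\eta+\mathrm{un}(f).$$
Adding the two bounds and multiplying by $\kappa$ completes the proof. ∎

## 5 Smoothed DNF

**5.1 The smoothed DNF model.** Let $p\in(0,1/2]$. A *$p$-smoothed DNF* has arbitrary fixed scopes $V_1,\dots,V_t$. All coordinates of all its patterns are independent, and each takes each sign with probability at least $p$. Negating the literals of a fixed formula with probability $p$ is a special case. The distribution $D$ may depend on the scopes and on the laws of the signs, but not on their outcomes. The learner is given only $n,t,p,\kappa,\epsilon$ and $\delta$.

**5.2 Probabilistic analysis.** Throughout this section we set
$$\ell=\lceil12p^{-2}\ln(1/\eta)\rceil,\qquad\beta=\eta^{1/p},\qquad\xi=\eta^{5/p}\le\eta^6\beta^2.$$
For $w\ge\ell$ we have $w(1-p)^w\le p^{-1}e^{-pw/2}\le p^{-1}\eta^{6/p}\le\xi$.

Let $\lambda_j$ be the law of $z_j$, and abbreviate $\lambda_j(x_{V_j})$ to $\lambda_j(x)$. We write $\mathbf E_j$ for the expectation over $z_j$ alone, so that $\mathbf E_jT_j(x)=\lambda_j(x)$. For patterns $u,v$ on $V_j$ at Hamming distance $d$, let $\nu(u,v)=p^d(1-p)^{w_j-d}$. For every medium $j$,
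$$\lambda_j(u)\le\frac{\xi}{w_j},\qquad\nu(u,v)\le\frac{\xi}{w_j},\qquad\lambda_j(u)\,\nu(u,v)\le\frac{\xi}{w_j}\,\lambda_j(v).\tag{5}$$
Indeed, all three hold with $(1-p)^{w_j}$ in place of $\xi/w_j$, one coordinate at a time. For the third, a coordinate where $u$ and $v$ agree gives equality. A coordinate where they differ contributes at most $(1-p)p$ on the left and at least $(1-p)p$ on the right.

Let $B_j$ be the set of patterns on $V_j$ that $g_j$ blocks. It does not depend on $z_j$, and $|B_j|\le w_j$ by Lemma 4. Call $x$ *near* if $Ng(x)\ge\beta$.

The first lemma shows that blocked terms cover few near inputs, however many terms there are.

**Lemma 7.** $\Pr_{f,x}[x\text{ is near and satisfies a blocked medium term}]\le\eta$.

*Proof.* Since $g\le g_j$, the indicator of this event is at most
$$\beta^{-1}\sum_{j\text{ medium}}T_j(x)\,\mathbf 1[x_{V_j}\in B_j]\,Ng_j(x).$$
Average the $j$th summand over $z_j$ and $x$. By self-adjointness of $N$ and (5), the result is
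$$\mathbf E_y\Bigl[g_j(y)\sum_{u\in B_j}\lambda_j(u)\nu(u,y_{V_j})\Bigr]\le\xi\,\mathbf E_y[g_j(y)\lambda_j(y)]=\xi\,\mathbf E_j\langle g_j,T_j\rangle.$$
Now take the expectation over $f$ and sum over $j$. By (1), the probability is at most $\xi/\beta\le\eta$. ∎

We turn to light terms. Fix an input $x$ and write $c_j=\lambda_j(x)$. Form a set $I=I(x)$ by taking medium indices in order, until either $\sum_{j\in I}c_j\ge\ln(1/\eta)$ or none remain. This set does not depend on the patterns. Put $\Lambda=\sum_{j\in I}c_j$, so that $\Lambda\le1+\ln(1/\eta)\le1/\eta$. Either $I$ contains all medium indices or $\prod_{j\in I}(1-c_j)\le\eta$. Hence
$$\Pr_f[x\text{ satisfies a medium term, but none indexed by }I]\le\eta.\tag{6}$$

Let $\Psi(s)=\min\{1,\max\{0,2-s\}\}$, and define
$$\rho_j=\Psi\bigl(\langle g_j,T_{V_j,x}\rangle/\tau\bigr),\qquad R=\sum_{j\in I}c_j\rho_j.$$
The number $\rho_j$ measures whether the $j$th term would be redundant if it landed on $x$. It does not depend on $z_j$, and it has two properties.

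**(P1)** If $j$ is light and $T_j(x)=1$, then $\rho_j=1$.

**(P2)** If $j$ is visible and $\rho_j>0$, then $x$ is explained.

We also need to control the effect of one other term on $\rho_j$. For $i\ne j$, define $\rho_j^{i}$ like $\rho_j$, with $g_{ij}$ in place of $g_j$. Let $\mu_j^i$ be the probability distribution proportional to $g_{ij}T_{V_j,x}$, or the uniform distribution if this function vanishes. Neither $\rho_j^i$ nor $\mu_j^i$ depends on $z_i$ or $z_j$. We have
$$\langle g_j,T_{V_j,x}\rangle=\langle g_{ij},T_{V_j,x}\rangle\,\bigl(1-\mu_j^i(T_i)\bigr).$$
For $s\ge0$ and $q\in[0,1]$, we have $0\le\Psi(s(1-q))-\Psi(s)\le2q$. For $s\le2$ this holds because $\Psi$ is nonincreasing and 1-Lipschitz. For $s>2$ it holds because $\Psi(s(1-q))\le\Psi(2-2q)\le2q$. Consequently
$$0\le\rho_j-\rho_j^i\le2\mu_j^i(T_i).\tag{7}$$

**Lemma 8.** *For every $x$, we have $\Pr_f[R\le\eta\text{ and }x\text{ satisfies a light term indexed by }I]\le3\eta$.*

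*Proof.* For $i\in I$ put $R^i=c_i\rho_i+\sum_{j\in I\setminus\{i\}}c_j\rho_j^i$. Then $R^i\le R$, and $R^i$ does not depend on $z_i$. By (5), $\mathbf E_i\,\mu_j^i(T_i)\le\xi$. So (7) gives $\mathbf E[R-R^i]\le2\xi\Lambda$. By (P1), the probability in question is at most
$$\begin{aligned}
\sum_{i\in I}\mathbf E\bigl[T_i(x)\rho_i\mathbf 1[R^i\le\eta]\bigr]
&=\sum_{i\in I}c_i\,\mathbf E\bigl[\rho_i\mathbf 1[R^i\le\eta]\bigr]\\
&\le\mathbf E\bigl[R\,\mathbf 1[R\le2\eta]\bigr]+\sum_{i\in I}c_i\Pr[R-R^i>\eta]\\
&\le2\eta+2\xi\Lambda^2/\eta\ \le\ 3\eta.\qquad∎
\end{aligned}$$

It remains to show that when $R>\eta$, some visible index has $\rho_j>0$. For medium $j$, let $\mu_j$ be the law of $y\sim N(x)$ conditioned on $T_j(y)=1$. Define
$$a_j=\frac{c_j\,\nu(x_{V_j},z_j)}{\lambda_j(z_j)},\qquad\psi_j=\mathbf E_{y\sim\mu_j}\,g_j(y),\qquad Y_j=a_j\rho_j\psi_j.$$
By (5), $0\le Y_j\le a_j\le\xi$. The weight $a_j$ changes the law of $z_j$ to that of a noisy copy of $x_{V_j}$. That is, for every function $F$,
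$$\mathbf E_j[a_jF(z_j)]=c_j\sum_v\nu(x_{V_j},v)F(v).\tag{8}$$
In particular $\mathbf E_ja_j=c_j$, and
$$\mathbf E_jY_j=c_j\rho_j\,Ng_j(x)\ge c_j\rho_j\,Ng(x).\tag{9}$$

Put $Z_j=Y_j-\mathbf E_jY_j$. Each $Z_j$ depends on the whole formula, but the next lemma shows that their sum is concentrated. The proof is a leave-one-out calculation of the kind used in the study of algorithmic stability [BE02].

**Lemma 9.** *For every $x$, we have $\mathbf E_f\bigl(\sum_{j\in I}Z_j\bigr)^2\le13\xi/\eta^2$.*

*Proof.* The diagonal terms satisfy $\mathbf EZ_j^2\le\mathbf EY_j^2\le\xi c_j$.

Fix distinct $i,j\in I$. Define $\psi_j^i$, $Y_j^i$ and $Z_j^i$ by replacing $g_j$ with $g_{ij}$ throughout. Then $Z_j^i$ does not depend on $z_i$, while $\mathbf E_iZ_i=0$. Hence
$$\mathbf E[Z_iZ_j]=\mathbf E\bigl[Z_i(Z_j-Z_j^i)\bigr].$$
Put $\Delta=|Y_j-Y_j^i|$, so that $|Z_j-Z_j^i|\le\Delta+\mathbf E_j\Delta$. Also $|Z_i|\le a_i+c_i$, and this bound depends only on $z_i$. Therefore
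$$|\mathbf E[Z_iZ_j]|\le2\,\mathbf E[(a_i+c_i)\Delta].$$
We have $|\psi_j-\psi_j^i|\le\mu_j(T_i)$. Together with (7), this gives
$$\Delta\le a_j\bigl(2\mu_j^i(T_i)+\mu_j(T_i)\bigr).$$
None of $a_j$, $\mu_j^i$ and $\mu_j$ depends on $z_i$. For every point $y$, (8) and (5) give
$$\mathbf E_i[(a_i+c_i)T_i(y)]=c_i\bigl(\nu(x_{V_i},y_{V_i})+\lambda_i(y)\bigr)\le2\xi c_i.$$
Averaging over $y\sim\mu_j^i$ and over $y\sim\mu_j$, we obtain
$$|\mathbf E[Z_iZ_j]|\le2\cdot3\cdot2\xi c_i\,\mathbf Ea_j=12\xi c_ic_j.$$
The second moment is thus at most $\xi\Lambda+12\xi\Lambda^2\le13\xi/\eta^2$. ∎

**Lemma 10.** $\Pr_{f,x}[x\text{ is near, }R>\eta,\text{ and }x\text{ is not explained}]\le\eta$.

*Proof.* Let $Y^*$ be the sum of $Y_j$ over those $j\in I$ that are not visible. Each such $j$ is blocked or light. We first bound $\mathbf E_{f,x}Y^*$.

For blocked indices, (8) and (5) give $\mathbf E_j\bigl[a_j\mathbf 1[z_j\in B_j]\bigr]\le\xi c_j$. Their total contribution is at most $\xi/\eta$.

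For light indices, fix $f$ and average over $x$. We have $a_j\psi_j=\lambda_j(x)\,N(g_jT_j)(x)/\lambda_j(z_j)$. If $j$ is medium and light, then self-adjointness and (5) give
$$\mathbf E_x[a_j\psi_j]=\langle g_j,T_j\rangle\sum_u\frac{\lambda_j(u)\nu(u,z_j)}{\lambda_j(z_j)}\le\tau2^L\xi.$$
Summing over all such $j$, whether or not they belong to $I(x)$, gives at most $t2^L\tau\xi\le\xi$. Hence $\mathbf E_{f,x}Y^*\le2\xi/\eta$.

By Markov's inequality and Lemma 9, both $Y^*$ and $|\sum_{j\in I}Z_j|$ are less than $\eta\beta/2$, except with probability
$$\frac{4\xi}{\eta^2\beta}+\frac{52\xi}{\eta^4\beta^2}\le56\eta^2\le\eta.$$
Suppose that both bounds hold, that $x$ is near, and that $R>\eta$. By (9),
$$\sum_{j\in I}Y_j\ \ge\ R\cdot Ng(x)+\sum_{j\in I}Z_j\ >\ \eta\beta/2\ >\ Y^*.$$
So some visible $j$ has $Y_j>0$, and hence $\rho_j>0$. By (P2), $x$ is explained. ∎

## 6 Proof of Theorem 1

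**Theorem 1. [Formally]** *Let $p\in(0,1/2]$, $\kappa\ge1$ and $\epsilon,\delta\in(0,1)$. Put*
$$\ell=\Bigl\lceil12p^{-2}\ln\frac{64\kappa}{\epsilon\delta}\Bigr\rceil.$$
*Let $f$ be any $p$-smoothed $t$-term DNF, and let $D$ be any $\kappa$-bounded distribution. With probability at least $1-\delta$ over the signs and the examples, Algorithm $\mathcal A$ outputs a DNF $H$ with $\Pr_D[H\ne f]\le\epsilon$. It runs in time*
$$(n+1)^\ell\cdot\mathrm{poly}(n,t,\kappa,1/\epsilon,1/\delta).$$
*If all terms are promised to have length greater than $\ell$, the factor $(n+1)^\ell$ can be dropped.*

*Proof.* Take $\eta=\epsilon\delta/(64\kappa)$. Suppose that $\mathbf Eg\ge\eta$, that $f(x)=1$, and that $x$ is not explained. Then $x$ satisfies no visible term, so one of the following events occurs. The probabilities are over $f$ and a uniform $x$.

| Event | Probability at most | Reason |
|---|---|---|
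| $x$ satisfies a long term | $\eta$ | $t2^{-L}\le\eta$ |
| $\mathbf Eg\ge\eta$ and $x$ is not near | $\eta$ | (2) |
| $x$ satisfies a medium term, but none indexed by $I$ | $\eta$ | (6) |
| $x$ is near and satisfies a blocked medium term | $\eta$ | Lemma 7 |
| $R\le\eta$ and $x$ satisfies a light term indexed by $I$ | $3\eta$ | Lemma 8 |
| $R>\eta$, and $x$ is near but not explained | $\eta$ | Lemma 10 |

Thus $\mathbf E_f[\mathrm{un}(f)]\le8\eta$, and so $\mathrm{un}(f)\le16\eta/\delta$ with probability at least $1-\delta/2$. By Theorem 6, with probability at least $1-\delta$ the error is at most $18\kappa\eta/\delta\le\epsilon$. The running time also follows from Theorem 6. ∎

## 7 Discussion

**Greater depth.** Depth-three formulas can correct the perturbation, by amplification in the style of [Val84b]. Fix $p<1/2$ and a DNF with $s$ literals. Replace each literal by an AND of $\lceil d(1-p)^{-d}\rceil$ ORs, each containing $d$ copies of that literal. After perturbation, this gadget still equals the literal provided that some OR is untouched and no OR is wholly negated. This fails with probability at most $e^{-d}+2d\,(p/(1-p))^d$.

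For a suitable $d=O_p(\log s)$, we obtain a depth-three formula of polynomial size whose perturbation computes the original DNF with probability $0.99$. Extending Theorem 1 to depth three would therefore solve the worst-case DNF problem at constant accuracy.

**Relation to previous results.** The procedure $\mathrm{Search}$ also learns the random monotone DNF of [JLSW08]. Of the five conditions in that paper it needs only the first, unique satisfiability. Its running time is one fixed polynomial in $n$, $t$ and $1/\epsilon$. Appendix C gives the argument.

**Open problems.** Under the uniform distribution our bounds on the exponent do not match. Its dependence on $p$ lies between $\log(1/p)$ and $p^{-2}$, and its dependence on $\epsilon$ lies between $\log\log\log(1/\epsilon)$ and $\log(1/\epsilon)$. We do not know whether Theorem 2 extends to $p<1/2$, or whether its running time can be made polynomial.

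## A Proof of Theorem 2

Here $\omega=1$, and implied constants depend on $C$ and $\delta$. We may assume that $k$ is large, since otherwise we can list all terms of length $k$ and pass to the last stage below. Put
$$d=\lceil2\log k\rceil,\qquad m=k^2,\qquad c=4^{-2C}/2,\qquad\tau=c2^{-k}/8.$$
In this appendix, "light" refers to this value of $\tau$.

We use the following fact twice. Suppose some terms have independent uniform patterns and lengths $w_i\ge d$, with $\sum_i2^{-w_i}\le2C$. The fraction of inputs satisfying none of them has mean $\prod_i(1-2^{-w_i})\ge2c$. Changing the $i$th pattern changes this fraction by at most $2^{-w_i}$, and $\sum_i4^{-w_i}\le2C2^{-d}$. By McDiarmid's inequality, the fraction is at least $c$ except with probability $e^{-\Omega(k^2)}$.

Call $i\ne j$ a *neighbor* of $j$ if $|V_i\setminus V_j|\le d$. Two terms *meet* if some input satisfies both.

**Indices with fewer than $m$ neighbors.** Fix such a $j$ and its pattern. Some neighbor meets $T_j$ with probability at most $m2^{d-k}$. A term with $w>d$ variables outside $V_j$ meets $T_j$ with probability $2^{w-k}$. If it does, it restricts to a uniformly signed term of length $w$ on the subcube of $T_j$.

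The sum of $2^{-w}$ over these restricted terms has mean at most $C$, and its summands are independent and at most $2^{-d}$. By a Chernoff bound it is at most $2C$, except with probability $e^{-\Omega(k^2)}$. The fact above now shows that $j$ is light with probability $O(k^42^{-k})$. The expected number of such light indices is $O(k^4)$.

**Indices with at least $m$ neighbors.** Fix a set $G$ of $m$ neighbors of $j$. Let $h$ indicate that no term outside $G$ is satisfied. By the fact above, $\mathbf Eh\ge c$ except with probability $e^{-\Omega(k^2)}$. Given $h$, the variables $2^k\langle h,T_i\rangle$ for $i\in G$ are independent, lie in $[0,1]$, and have mean $\mathbf Eh$. So their sum is at least $cm/2$, except with probability $e^{-\Omega(k^2)}$.

Any two scopes in $G$ share at least $k-2d$ variables. Expose their patterns in order. The probability that at least two of the terms meet a predecessor is at most $m^2(m2^{2d-k})^2=o(2^{-k})$. Otherwise, deleting at most one term leaves no two that meet. In that case
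$$\sum_{i\in G}2^k\langle g_i,T_i\rangle\ge cm/2-2\ge cm/4.$$
Each summand is at most 1, and a light one is less than $c/8$. Hence at least $cm/8$ members of $G$ are not light. By a union bound, this holds for all such $j$ with probability $1-o(1)$.

**The first list.** By Lemma 4, the expected number of blocked indices is at most $tk2^{-k}\le Ck$. So with probability $1-\delta/2$, all of the following hold:

- only $O(k)$ indices are blocked;
- only $O(k^4)$ indices with fewer than $m$ neighbors are light;
- every index with at least $m$ neighbors has a neighbor that is neither light nor blocked.

Run $\mathrm{Search}(\tau)$, and list all terms of length $k$ whose scope is within distance $2d+1$ of a member of $\mathcal F$. By Lemma 5, this list $\mathcal L$ contains all but $K=O(k^4)$ terms of $f$.

**The remaining terms.** Draw $O(\epsilon^{-1}(|\mathcal L|+\log K))$ examples. Let $H$ be the OR of the listed terms that no negative example satisfies. Then $H$ includes every listed term of $f$. By a union bound over subsets of $\mathcal L$, we have $\mathbf E[(1-f)H]\le\epsilon/2$ except with probability $\delta/(10K)$.

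Estimate $\mathbf E[f(1-H)]$ to within $\epsilon/8$. If the estimate is at most $3\epsilon/8$, output $H$. Otherwise the set where $f=1$ and $H=0$ has measure at least $\epsilon/4$. Let $\mu$ be uniform on this set, which we can sample by rejection. Some unlisted term $T$ of $f$ has $\mu(T)\ge1/K$.

Start with the empty conjunction $Q$. While some literal of $T$ has probability at most $3/4$ under $\mu(\cdot\mid Q)$, add it to $Q$. Each step multiplies $\mu(T\mid Q)$ by at least $4/3$, so the process ends after $O(\log K)$ steps. At that point $\mu(Q)\ge1/K$, and every literal of $T$ has conditional probability greater than $3/4$.

The algorithm tries every $Q$ of length $O(\log K)$ whose estimated $\mu$-probability is at least $1/(2K)$, using accuracy $1/(4K)$. For each, it estimates the conditional probabilities of all literals to within $0.01$ and keeps those with estimate above $0.7$. The distribution $\mu(\cdot\mid Q)$ is $O(K/\epsilon)$-bounded, so by (3) only $O(\log(K/\epsilon))$ literals are kept. The algorithm adds all conjunctions of kept literals to $\mathcal L$.

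This adds $n^{O(\log K)}\mathrm{poly}(K/\epsilon)$ terms, one of which is $T$. We repeat this stage, and after at most $K$ repetitions it outputs a hypothesis with error at most $\epsilon$. All sampling steps can be made to succeed together with probability $1-\delta/2$ within the stated time. ∎

## B Proof of Theorem 3

We use the standard orthogonality argument, as in [BFJ+94]. Let $\mathcal C\subset\{-1,1\}^w$ be a linear code whose uniform distribution is $r$-wise independent, and let $u\notin\mathcal C$. Let $V$ be a uniformly random ordered $w$-tuple from a pool of $n-O(1)$ coordinates, where $w$ is fixed and $n\to\infty$.

Under $P_V$, the bit $b\in\{0,1\}$ is uniform, $x_V$ is uniform on the coset $u^b\mathcal C$, and the other coordinates are uniform. Under $P_0$, the pair $(x,b)$ is uniform. For $|\phi|\le1$, write $\phi_b=\phi(\cdot,b)$. Cauchy–Schwarz gives
$$(\mathbf E_{P_V}\phi-\mathbf E_{P_0}\phi)^2\le2^w\sum_b\sum_{S\subseteq V,\ |S|>r}\hat\phi_b(S)^2.$$
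By Parseval's identity, the right side has expectation $O(n^{-r})$ over $V$.

Suppose that $a<r/3$, and answer every query according to $P_0$. With probability $1-O(n^{3a-r})$, all answers are valid for $P_V$. With probability $1-o(1)$, the error of the final hypothesis under $P_V$ is also within $o(1)$ of its error under $P_0$.

To prove $a\ge r/3$, it therefore suffices to give a formula and a distribution with two properties. First, with probability $0.9$ over the flips, the examples are obtained from $(x,b)\sim P_V$ by a rule that does not involve $V$. Second, under that rule and $P_0$, every hypothesis has error at least $2\epsilon$.

**(a)** Put $\theta=p/(1-p)<1$, and choose $0<\gamma<0.1$ with $4^\gamma\theta^{1/4}<1$. The Gilbert–Varshamov bound, applied to the dual code, gives $\mathcal C$ with $|\mathcal C|\le2^{\gamma w}$ and $r=\Omega_p(w)$. Balls of radius $w/4$ around $\mathcal C$ do not cover the cube, so we may take $u$ outside them.

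Include $\lceil w(1-p)^{-w}\rceil$ copies of $(V,z)$ for each $z\in u\mathcal C$. Some $z$ has no untouched copy with probability at most $2^{\gamma w}e^{-w}$. Some copy lands in $\mathcal C$ with probability at most $2w(4^\gamma\theta^{1/4})^w$. For large $w$, with probability $0.9$ neither happens, and then $f(x)=b$ under $P_V$. Let $D$ be the law of $x$ under $P_V$, which is $2^w$-bounded, and take $w=\lfloor\log\kappa\rfloor$. Under $P_0$ every hypothesis has error $1/2$.

**(b)** Let $\mathcal C$ be the even-parity code. Then $r=w-1$, and $x$ is uniform under $P_V$. Use the $2^{w-1}$ terms with patterns in $u\mathcal C$, and take $w=\lfloor\frac12\log(1/p)\rfloor$. For small $p$, no literal is negated with probability at least $0.9$, and again $f(x)=b$.

**(c)** Take the OR of $M=3\cdot2^{w2^{w-1}}$ copies of the parity formula from (b), now with arbitrary $w$, on random disjoint tuples. With probability at least $1-e^{-3}$, some copy is untouched. Let $V$ be the tuple of the first such copy, and condition on all flips and on all other tuples.

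Then $f(x)=f'(x)\vee b$ for a fixed formula $f'$. Each perturbed copy is false on at least half of the inputs, so $\Pr[f'=0]\ge2^{-(M-1)}$. Under $P_0$, every hypothesis therefore has error at least $2^{-M}$. The largest $w$ with $2^{-M}\ge2\epsilon$ satisfies $w=\Omega(\log\log\log(1/\epsilon))$. ∎

## C Learning random monotone DNF with our algorithm

Here $D$ is uniform, and the scopes may be random too.

**Proposition 11.** *Let the terms of $f$ be drawn independently from arbitrary distributions, none of which gives any term probability greater than $\pi$. With probability at least $1-2t\pi\alpha^{-8}$, an accurate run of $\mathrm{Search}(\alpha/8)$ finds a set within distance 1 of $V_j$ for every $j$ with $\langle g_j,T_j\rangle\ge\alpha$.*

*Proof.* Fix $h=g_j$. We count the terms $T=(V,z)$ with $m=\langle h,T\rangle\ge\alpha$ that could be missed if $T_j=T$. By the path argument in Lemma 5, such a term has an initial segment $S\subseteq V$ for which $|\widehat{h(1-T)}|<m/8$ on all subsets of $[n]$ within distance 1 of $S$.

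Let $b_i$ be the mean of $x_i$ under the density $hT/m$. Then
$$|\hat h(S)-m\chi_S(z)|<m/8,\qquad|\hat h(S\triangle\{i\})-m\chi_S(z)b_i|<m/8\quad\text{for all }i\in[n].$$
In particular $|\hat h(S)|>7\alpha/8$, so Parseval's identity leaves at most $2/\alpha^2$ choices of $S$.

The set $A=\{i:|\hat h(S\triangle\{i\})|\ge\frac34|\hat h(S)|\}$ depends only on $h$ and $S$. The displayed bounds show that $V\subseteq A$, and that $|b_i|>1/2$ for all $i\in A$. By (3), $|A|\le8\ln(1/\alpha)$, which leaves at most $\alpha^{-6}$ choices of $V$. Finally, $S$ and $V$ determine $z$, as in Lemma 4. So at most $2\alpha^{-8}$ terms can be missed, and a union bound over $j$ completes the proof. ∎

In the model of [JLSW08] with $n^{3/2}\le t\le\mathrm{poly}(n)$, we have $\pi=1/\binom n{\lfloor\log t\rfloor}=n^{-\Omega(\log n)}$. Lemma 7 of that paper states that, with probability $1-n^{-\omega(1)}$, every term is uniquely satisfied with probability at least $\alpha=\Omega(1/t)$. Proposition 11 then gives a list of $O(nt^2)$ monotone terms that contains every term of $f$. Eliminating terms with negative examples, as in Appendix A, yields an $\epsilon$-accurate monotone DNF in time $\mathrm{poly}(n,t,1/\epsilon)$.
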